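\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newcommand{\Poo}{\mathrm{P}}
\newcommand{\Eoo}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\widehat{P_n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A lower tail estimate for the empirical distribution of a Gaussian vector under general dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D_n$ be the Kolmogorov distance between the normal law and the empirical distribution of $n$ jointly Gaussian standard variables. We study how far below $n^{-1/2}$ dependence can push $D_n$. As $n\to\infty$ and $\eps\to0$, we prove that
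$$\Poo(\sqrt n\,D_n\le\eps)\le\exp\Big(-(1-o(1))\min\Big\{\frac{\pi^2}{16\eps^2},\ \frac58\log n\Big\}\Big)$$
uniformly over all correlation matrices. The exponent is optimal when $\eps\ge(\log n)^{-b}$ for a fixed $b<3/4$. Its first branch is attained by antithetic pairs, and its second by a model with two factors. As a consequence, every Gaussian sequence with standard marginals satisfies $\liminf\sqrt{n\log n}\,D_n\ge\pi/\sqrt8$ almost surely.
\end{abstract}

\section{Introduction}
\noindent To know how far a bound for an empirical process can be improved, one has to know how small the process can be. Let $X_1,\dots,X_n$ be jointly Gaussian standard variables with correlation matrix $\Sigma$, and let $D_n$ be the Kolmogorov distance between their empirical distribution and the normal law. For independent variables the answer is classical:
$$-\log\Poo(\sqrt n\,D_n\le\eps)\sim\frac{\pi^2}{8\eps^2}$$
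when $\eps\to0$ slowly enough. Moreover, $\liminf\sqrt{n\log\log n}\,D_n=\pi/\sqrt8$ almost surely; see \cite{mog}.

Under general dependence, the known estimates point in the other direction. Put $\Delta_n=\sum_{i,j}|\Sigma_{ij}|$ and $\delta_n=\sqrt{\Delta_n}/n$. Hou \cite{hou} proved $\Eoo D_n\le16\delta_n^{2/3}$. Huo and Shimizu \cite[Lemma 5.2]{hs} improved this to
$$\Eoo D_n\le C\delta_n\log^{3/2}(1/\delta_n)$$
for small $\delta_n$, and they compare their bound with the independent rate $n^{-1/2}$ as the best one. The Hermite expansion of the variance (see \cite{as,dr}) does give $\Eoo D_n^2\ge c/n$ for every $\Sigma$, but it does not say how often $D_n$ is smaller. Functional limit theorems such as that of Delattre and Roquain \cite{dr} give such information for fixed $\eps$, under conditions on $\Sigma$. Small deviations have also been studied for partial sums of stationary Gaussian sequences \cite{al}, which are themselves Gaussian. We know of no earlier lower tail estimate for $D_n$ that covers every $\Sigma$.

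Dependence changes the lower tail considerably. Take $q_i=\Phi^{-1}((i-\frac12)/n)$, $t=\sqrt{2\log n}$ and $X_i=(q_i/t)g_1+(1-q_i^2/t^2)^{1/2}g_2$, with $g_1,g_2$ independent standard Gaussians. Then $D_n\le1/n$ whenever $(g_1,g_2)$ is within $1/n$ of $(t,0)$. So an almost perfect sample can occur with probability of order $n^{-3}$.

In this paper we show that
\begin{equation}\label{main}
-\log\sup_\Sigma\Poo(\sqrt n\,D_n\le\eps_n)\sim\min\Big\{\frac{\pi^2}{16\eps_n^2},\ \frac58\log n\Big\}
\end{equation}
if $\eps_n\to0$ and $\eps_n\ge(\log n)^{-b}$ for a fixed $b<3/4$ (Theorem \ref{sharp}). The upper bound on the probability needs no lower restriction on $\eps_n$ (Theorem \ref{upper}). Thus the best that dependence can do is to halve the classical exponent, until $\eps_n$ reaches $\pi/\sqrt{10\log n}$, where a polynomial phase begins. If $\delta_n$ is polynomially small, so that \cite{hs} gives a polynomial rate, the upper bound holds with $5/8$ replaced by any fixed number (Lemma \ref{weak}). Finally, since $5/8>1/2$, we obtain an almost sure lower bound for $D_n$ along every Gaussian sequence (Corollary \ref{cor}).

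When $\|\Sigma\|$ is small, we condition on a subspace, as in factor approximation \cite{as,fhg} and in regularity lemmas for Gaussian polynomials \cite{ds}. The high Wiener chaoses are then nearly Gaussian. The low chaoses may be large and dependent on the high ones. We remove them by a counting argument based on the box inequality of hypergraph theory, which goes back to \cite{erd}. When $\|\Sigma\|$ is large, we use only the second and fourth empirical moments. Matching them to precision $\delta$ costs factors $\delta$ and $\delta^{1/4}$ in probability. The example in Section 5 shows that the whole distribution can be matched at essentially the same cost.

\section{Notations}
\noindent We write $\gamma$ for the standard Gaussian measure on $\R$ and $\Phi$ for its distribution function.

\begin{definition}[Gaussian Sample]
A Gaussian sample is $X_i=\ip{v_i}{g}$, $1\le i\le n$, where $g$ is a standard Gaussian vector and the $v_i$ are unit vectors. Its correlation matrix $\Sigma=(\ip{v_i}{v_j})$ has operator norm $\|\Sigma\|=\|\sum_iv_iv_i^T\|\le\sqrt{\Delta_n}$.
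\end{definition}

\begin{definition}[Empirical Process]
We put
$$\Pn(f)=\frac1n\sum_{i=1}^nf(X_i),\qquad D_n=\sup_{x\in\R}|\Pn(1_{(-\infty,x]})-\Phi(x)|.$$
\end{definition}

\begin{definition}[Hermite Polynomials]
$H_k$ is the monic Hermite polynomial of degree $k$ for $\gamma$. We put $h_k=H_k/\sqrt{k!}$ and $c_k(f)=\int fh_k\,d\gamma$.
\end{definition}

Constants $c,C>0$ may change from line to line. They depend only on parameters declared fixed, and never on $n$, $\Sigma$ or $\eps$. The letter $L$ denotes a quantity bounded by $C(\log n)^C$. A probability is \emph{negligible} if it is $O(n^{-A})$ for every $A$. In the lemmas and proofs, $n$ is large in terms of the fixed parameters. Tensors carry the Hilbert--Schmidt norm.

We always have $D_n\ge1/(2n)$. Hence integration by parts gives, for a fixed polynomial $f$,
\begin{equation}\label{mom}
|\Pn(f)-\gamma(f)|\le LD_n
\end{equation}
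outside the negligible event $\{\max_i|X_i|>\log n\}$.

\section{Properties of Hermite Polynomials and Gaussian Functionals}
\noindent We use the following classical facts. Smooth functions are assumed to have derivatives of polynomial growth.
\begin{itemize}
\item[(F1)] (Mehler \cite{jan}.) If standard Gaussian vectors $g,g'$ are jointly Gaussian with cross-covariance $rI$, and $U,V$ belong to the Wiener chaoses of orders $k,l$, then $\Eoo U(g)V(g')=\delta_{kl}r^k\Eoo U(g)V(g)$. The operator $T_rf(x)=\int f(rx+\sqrt{1-r^2}z)\,d\gamma(z)$ satisfies $T_rh_k=r^kh_k$.
\item[(F2)] (Hypercontractivity \cite{jan}.) A polynomial $U(g)$ of degree $k$ satisfies $\|U\|_p\le(Cp)^{k/2}\|U\|_1$ for $p\ge1$.
\item[(F3)] (Maurey--Pisier \cite{pis}.) For a smooth map $F$ into a finite-dimensional normed space and $p\ge1$, we have $\|F(g)-\Eoo F(g)\|_p\le\frac\pi2\|\nabla F(g)\cdot g'\|_p$, where $g'$ is an independent copy of $g$.
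\item[(F4)] (Anderson \cite{and}.) If $G,G'$ are centered Gaussian vectors with $\operatorname{Cov}G\succeq\operatorname{Cov}G'$, then $\Poo(|G-y|_\infty\le s)\le\Poo(|G'|_\infty\le s)$ for all $y$ and $s$.
\item[(F5)] Brownian motion satisfies $\Poo(\sup_{[0,T]}|B|\le x)\le\frac4\pi e^{-\pi^2T/(8x^2)}$; see \cite{ls}. Let $D_k'$ be the Kolmogorov distance for $k$ i.i.d.\ variables with a continuous law. If $x_k\to0$ and $x_k\ge1/\log k$, then $-\log\Poo(\sqrt kD_k'\le x_k)\sim\pi^2/(8x_k^2)$. This follows from Kolmogorov's formula for the Brownian bridge and the coupling of \cite{kmt}, whose error exceeds $k^{-1/2}\log^3k$ with probability at most $Ce^{-c\log^3k}$.
\end{itemize}

We need two further properties, whose proofs are given in the appendix.

\begin{theorem}\label{herm}
Let $I\subset(0,\infty)$ be a compact interval and let $1\ge\tau_0\ge\tau_1\ge\dots\ge0$. The quadratic form $f\mapsto\sum_k(-1)^k\tau_kc_k(f)^2$ on $L^2(I,\gamma)$ has Hilbert--Schmidt norm bounded by a constant depending only on $I$.
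\end{theorem}

The next statement is a second order Poincar\'e inequality in the spirit of \cite{cha}. Its proof uses the martingale coupling of Eldan, Mikulincer and Zhai \cite{emz}.

\begin{theorem}\label{coup}
Let $F=(F_1,\dots,F_m)(g)$ be smooth and centered, and let $p\ge2$. Suppose that, for every $j$, the $L^{2p}$ norms of $|\nabla F_j|$ and $\|\nabla^2F_j\|_{\rm op}$ are at most $a$ and $b$, respectively. Then $F$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\|\,|F-G|\,\|_p\le Cmp\sqrt{ab}$, with $C$ absolute.
\end{theorem}

\section{Main Theorem}
\subsection{Correlation matrices of small norm}
\noindent In this subsection we fix $\theta\in(0,1/3)$ and $A\ge1$, and assume that
$$\|\Sigma\|\le n^{1-3\theta}.$$
We put $\eta=\theta/30$ and $J=\lceil(A+1)/\eta\rceil$.

\begin{lemma}\label{reg}
There are an even integer $2\le l\le C$, a subspace $E$, and numbers $r_i\ge0$ with sum $R\ge n/2$, such that the decomposition $v_i=u_i+w_i$ with $u_i\in E$ and $w_i\in E^\perp$ satisfies:
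\begin{itemize}
\item[(a)] $\|\sum_iz_i\otimes w_i^{\otimes l}\|^2\le\sum_ir_i|z_i|^2$ for all vectors $z_i$ of a Euclidean space;
\item[(b)] $\|\sum_ir_iw_iw_i^T\|_{\rm op}\le n^{-\theta}R$;
\item[(c)] $\|\sum_iw_i^{\otimes k}\|^2\ge n^{-\eta}R$ for even $k$ with $2\le k\le2l+2J$;
\item[(d)] $\sum_i|u_i|^2\le Cn^{1-2\theta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from $E_0=\{0\}$ and $l_0=2$. Given $E_s$ and $l_s$, let $w_{s,i}$ be the projection of $v_i$ on $E_s^\perp$, and put
$$r_{s,i}=\sum_j\ip{w_{s,i}}{w_{s,j}}^{l_s},\qquad R_s=\sum_ir_{s,i},\qquad l_{s+1}=2l_s+2J.$$
Obtain $E_{s+1}$ by adding to $E_s$ the eigenvectors of $\sum_ir_{s,i}w_{s,i}w_{s,i}^T$ with eigenvalue greater than $n^{-\theta}R_s$. The trace is at most $R_s$, so the dimension grows by at most $n^\theta$.

For $s\le\lceil2/\eta\rceil$ we have $\sum_i|v_i-w_{s,i}|^2\le\|\Sigma\|\dim E_s\le Cn^{1-2\theta}$. Hence $R_s\ge\sum_i|w_{s,i}|^{2l_s}\ge n/2$. Since $R_0\le n^2$, some $s<\lceil2/\eta\rceil$ satisfies $R_{s+1}\ge n^{-\eta}R_s$. Take $E=E_{s+1}$, $l=l_s$ and $r_i=r_{s,i}$.

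Properties (b) and (d) are immediate. Property (a) holds for the vectors $w_{s,i}$ because $2\ip{z_i}{z_j}\le|z_i|^2+|z_j|^2$, and it is preserved by projection. Property (c) holds because $\sum_{i,j}\ip{w_i}{w_j}^k$ is nonincreasing along even $k$ and equals $R_{s+1}$ at $k=2l+2J$.
\end{proof}

Put $d=2l$ and $\mu_i=\ip{u_i}{g}$. The variables $\mu_i$ are independent of the variables $\ip{w_i}{g}$. Outside a negligible event, $|\mu_i|\le|u_i|\log n$ for all $i$. In the next two lemmas we condition on such values of the $\mu_i$.

Consider $m\le L$ smooth functions with $|f_j(x)|+|f_j^{(d)}(x)|\le L(1+|x|)^C$, and put
$$W_j=\sum_if_j(\mu_i+\ip{w_i}{g}),\qquad1\le j\le m.$$
Let $\Gamma_k$ be the covariance matrix of the $k$th chaos component of $W$. Let $p_k$ be the probability that $k$ independent uniform elements of $\{1,\dots,d\}$ take all $d$ values. Then $p_k=0$ for $k<d$, $p_k\ge d!/d^d$ for $k\ge d$, and $1-p_k\le d(1-1/d)^k$. Let $G$ be a centered Gaussian vector with covariance $\sum_kp_k\Gamma_k$.

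\begin{lemma}\label{box}
For all $y\in\R^m$ and $s>0$,
$$\Poo(|W-y|_\infty\le s)\le2\,\Poo\big(|G|_\infty\le s+n^{-\theta/9}\sqrt R\big)+2e^{-\log^2n}.$$
\end{lemma}

\begin{proof}
Put $M=m\lceil\log n\rceil^2$, $N=M^d$ and $p=N\log^2n$, so that $M,N,p\le L$. Write $W=U+F$, where $U$ is the sum of the chaos components of order less than $d$.

\emph{Step 1: derivatives of $F$.} Fix $j$. The tensor $T=\nabla^dF_j$ equals $\sum_if_j^{(d)}(X_i)w_i^{\otimes d}$. Put $B=\max_i|f_j^{(d)}(X_i)|$, so that $\|B\|_{2p}\le L$. By (a), $\|T\|\le B\sqrt R$. If $Z$ is a tensor of order $k$ with $1\le k\le l$, then (a) and (b) give
$$\|T(Z)\|^2\le B^2\sum_ir_i\ip{w_i^{\otimes k}}{Z}^2\le B^2\sum_ir_i\|Z(w_i)\|^2\le B^2n^{-\theta}R\|Z\|^2,$$
where $T(Z)$ and $Z(w_i)$ denote partial contractions. By transposition, the resulting operator norm bound holds for all $1\le k<d$. So the contraction of two copies of $T$ along $k$ indices satisfies
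\begin{equation}\label{contr}
\|T\otimes_kT\|\le B^2n^{-\theta/2}R,\qquad1\le k<d.
\end{equation}

Let $g^1,g^2,\dots$ be independent copies of $g$, and consider the matrix $Y=T(g^1,\dots,g^{d-2},\cdot,\cdot)$. Wick's formula writes $\Eoo[\tr Y^4\mid g]$ as a sum of $3^{d-2}$ complete contractions of four copies of $T$. In each of them, the first two copies share $k$ indices for some $1\le k<d$, and so do the last two. By Cauchy--Schwarz and \eqref{contr},
$$\Eoo[\tr Y^4\mid g]\le3^dB^4n^{-\theta}R^2.$$
Also $\Eoo[\,|T(g^1,\dots,g^{d-1},\cdot)|^2\mid g]\le B^2R$. All derivatives of $F_j$ of order less than $d$ are centered. Iterating (F3), and then using (F2) conditionally on $g$, we obtain
\begin{equation}\label{der}
\big\|\,|\nabla F_j|\,\big\|_{2p}\le L\sqrt R,\qquad\big\|\,\|\nabla^2F_j\|_{\rm op}\big\|_{2p}\le Ln^{-\theta/4}\sqrt R.
\end{equation}

\emph{Step 2: correlated copies.} Take independent copies $g_{a,b}$ of $g$, for $a\le d$ and $b\le M$, and put
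$$g^\omega=d^{-1/2}\sum_{a=1}^dg_{a,\omega_a},\qquad\omega\in\{1,\dots,M\}^d.$$
Let $q=\Poo(|W-y|_\infty\le s)$. Jensen's inequality, applied once for each coordinate of $\omega$, gives the box inequality
\begin{equation}\label{boxineq}
q^N\le\Poo\big(|W(g^\omega)-y|_\infty\le s\text{ for all }\omega\big).
\end{equation}
Put $\mathbf F=(F(g^\omega))_\omega$ and $\mathbf U=(U(g^\omega))_\omega$. The entries of $\mathbf F$ satisfy \eqref{der} as functions of $(g_{a,b})$. By (F2), the entries of $\mathbf U$ have $L^p$ norm at most $Ln$. So Theorem \ref{coup} and Markov's inequality give a centered Gaussian vector $\mathbf G$ with the covariance of $\mathbf F$ such that, outside an event of probability at most $2e^{-p}$,
$$|\mathbf F-\mathbf G|_\infty\le Ln^{-\theta/8}\sqrt R\le n^{-\theta/9}\sqrt R-1,\qquad|\mathbf U|_\infty\le n^2.$$

Let $\sigma(\omega,\omega')$ be the fraction of positions at which $\omega$ and $\omega'$ agree. By (F1), the covariance of $\mathbf G$ has blocks $\sum_{k\ge d}\sigma(\omega,\omega')^k\Gamma_k$. Now $\sigma(\omega,\omega')^k$ is the probability of agreement at $k$ independent random positions. For given positions, the indicator of agreement is a positive semidefinite matrix, and it is the identity if all $d$ positions occur. Hence the covariance of $\mathbf G$ dominates that of $N$ independent copies of $G$. With $s'=s+n^{-\theta/9}\sqrt R$, (F4) gives
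\begin{equation}\label{prod}
\sup_{\mathbf z}\Poo(|\mathbf G-\mathbf z|_\infty\le s')\le\Poo(|G|_\infty\le s')^N.
\end{equation}

\emph{Step 3: counting the values of $\mathbf U$.} Since $U$ has degree less than $d$, the map $\omega\mapsto U(g^\omega)$ is a sum of maps that each ignore one coordinate of $\omega$. So $\mathbf U$ lies in a deterministic space of dimension at most $mdN/M$. In that space, the ball of radius $n^2$ for $|\cdot|_\infty$ has a $1$-net with at most $(3n^2)^{mdN/M}\le2^N$ points. A union bound over this net, with \eqref{boxineq} and \eqref{prod}, gives
$$q^N\le2^N\Poo(|G|_\infty\le s')^N+2e^{-p}.$$
It remains to take $N$th roots.
\end{proof}

The next lemma says that, on a half-line, dependence can reduce the variance substantially in only boundedly many directions.

\begin{lemma}\label{var}
Fix $\zeta\in(0,1)$ and a compact interval $I\subset(0,\infty)$. Suppose that $R<n^{1+3\eta}$, and that the $f_j$ are supported in $I$ with derivatives of orders $0,\dots,d$ bounded by $L$. Then there is an orthogonal projection $\Pi$ on $L^2(I,\gamma)$ of rank at most $C$ such that, for all $a\in\R^m$ and $f=\sum_ja_jf_j$,
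$$\Var\ip aG+Cn\|\Pi f\|_2^2+n^{1-\eta}|a|^2\ge(1-\zeta)n\|f\|_2^2.$$
\end{lemma}

\begin{proof}
Assume $|a|=1$ and write $c_k=c_k(f)$. Write $w_i=|w_i|\hat w_i$ with $|\hat w_i|=1$, and put $\rho_{ij}=\ip{w_i}{w_j}$ and $\hat\rho_{ij}=\ip{\hat w_i}{\hat w_j}$. For $k\ge d$ define
$$b_{ik}=|w_i|^{-d}c_k\big(f(\mu_i+|w_i|\,\cdot\,)\big),\qquad e_{ik}=|w_i|^d\hat w_i^{\otimes k},\qquad z_k=\sum_ib_{ik}e_{ik},$$
with $b_{ik}=0$ if $w_i=0$. Then $a^T\Gamma_ka=\|z_k\|^2$ and $\ip{e_{ik}}{e_{jk}}=\rho_{ij}^d\hat\rho_{ij}^{\,k-d}$.

We claim that $(\sum_{k\ge d}(b_{ik}-c_k)^2)^{1/2}\le L|u_i|$. If $|u_i|\le1/2$, this follows from $\|f(\mu_i+|w_i|\,\cdot\,)-f\|_2\le L|u_i|$ and $|w_i|^{-d}-1\le C|u_i|$. Otherwise it follows from $\sum_{k\ge d}b_{ik}^2\le\|f^{(d)}\|_\infty^2$. Note also that $\sum_i|u_i|\le Cn^{1-\theta}$ by (d).

Let $\mathcal I=\{i:r_i\le n^{4\eta}\}$. This set omits at most $n^{1-\eta}$ indices. By (a), the Gram matrix of $(w_i^{\otimes l})_{i\in\mathcal I}$ has norm at most $n^{4\eta}$. Therefore $\sum_{i\in\mathcal I}\rho_{ij}^d\le n^{4\eta}$ for every $j$. With $y_k=c_k\sum_{i\in\mathcal I}e_{ik}$ we have
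$$\|z_k\|^2\ge2\ip{z_k}{y_k}-\|y_k\|^2=c_k^2s_k+\epsilon_k,\qquad s_k=\sum_{i\in\mathcal I}\sum_j(2-1_{j\in\mathcal I})\rho_{ij}^d\hat\rho_{ij}^{\,k-d},$$
where
$$\sum_{k\ge d}|\epsilon_k|\le2n^{4\eta}\sum_j\sum_{k\ge d}|c_k||b_{jk}-c_k|\le Ln^{1+4\eta-\theta}\le n^{1-\eta}.$$

The diagonal terms of $s_k$ add up to $n_0=\sum_{i\in\mathcal I}|w_i|^{2d}=(1-o(1))n$. Let $t_k$ be the sum of the absolute values of the other terms. Put $\tau_k=\min\{1,t_k/n_0\}$ for $k\ge d$, and $\tau_k=1$ for $k<d$. This sequence is nonincreasing and does not depend on $a$. We have $s_k=n_0+t_k$ for even $k$ and $s_k\ge n_0-t_k$ for odd $k$. Since also $\|z_k\|^2\ge0$, we get
$$\|z_k\|^2\ge n_0(1+(-1)^k\tau_k)c_k^2-|\epsilon_k|.$$
Summing with the weights $p_k$ gives
$$\Var\ip aG+n^{1-\eta}\ge n_0\Big(\|f\|_2^2+\sum_{k\ge0}(-1)^k\tau_kc_k^2-2\sum_{k\ge0}(1-p_k)c_k^2\Big).$$
By Theorem \ref{herm} and $\sum_k(1-p_k)\le d^2$, the last two terms in the bracket define a quadratic form of Hilbert--Schmidt norm at most $C$. Let $\Pi$ be the projection onto its eigenvectors with eigenvalue below $-\zeta/2$.
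\end{proof}

We now return to unconditional probabilities.

\begin{lemma}\label{weak}
Fix $\zeta\in(0,1)$. If $\|\Sigma\|\le n^{1-3\theta}$, in particular if $\sqrt{\Delta_n}/n\le n^{-3\theta}$, then for all $0<\eps\le1$,
$$\Poo(\sqrt n\,D_n\le\eps)\le C\exp\Big(-(1-\zeta)\frac{\pi^2}{16\eps^2}\Big)+Cn^{-A}.$$
\end{lemma}

\begin{proof}
By monotonicity we may assume $\eps\ge1/\log n$. The bounds below are uniform in the values of the $\mu_i$ on which we conditioned.

\emph{Case 1: $R\ge n^{1+3\eta}$.} Take $f_j(x)=x^{d+2j}$ for $1\le j\le J$. By \eqref{mom}, outside a negligible event, $\sqrt nD_n\le1$ implies $|W_j-n\gamma(f_j)|\le L\sqrt n$ for all $j$. Write $G=\sum_k\sqrt{p_k}\,G^{(k)}$ with independent Gaussian vectors $G^{(k)}$ of covariance $\Gamma_k$. For $k=d+2j$, the coordinates $G_i^{(k)}$ with $i<j$ vanish, and $\Var G_j^{(k)}=k!\|\sum_iw_i^{\otimes k}\|^2$. By (c), the conditional variance of $G_j$ given $G_1,\dots,G_{j-1}$ is therefore at least $cn^{-\eta}R$. Up to negligible terms, Lemma \ref{box} bounds our probability by
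$$C\Big(\frac{L\sqrt n+n^{-\theta/9}\sqrt R}{\sqrt{n^{-\eta}R}}\Big)^J\le(Ln^{-\eta})^J\le Cn^{-A}.$$

\emph{Case 2: $R<n^{1+3\eta}$.} We may assume $\zeta\le1/10$. Fix $I=[x_0,x_1]\subset(0,\infty)$ with $\gamma(I)\ge\frac12-\zeta$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $m=\lceil\log^5n\rceil$, put
$$\chi_j(x)=\chi\Big((m+1)\frac{x-x_0}{x_1-x_0}-j\Big)\quad(0\le j\le m),\qquad f_j=\chi_0-\chi_j\quad(1\le j\le m).$$
The $f_j$ satisfy the assumptions of Lemma \ref{var}, and $|\Pn(\chi_j)-\gamma(\chi_j)|\le D_n$. Round $n(\Pn(\chi_0)-\gamma(\chi_0))$ to a multiple of $\zeta\eps\sqrt n$. This covers $\{\sqrt nD_n\le\eps\}$ by at most $C$ events of the form $\{|W-y|_\infty\le(1+\zeta)\eps\sqrt n\}$. Since $n^{-\theta/9}\sqrt R\le n^{1/2-\eta}$, Lemma \ref{box} reduces the problem to bounding
$$q=\Poo\big(|G|_\infty\le(1+2\zeta)\eps\sqrt n\big).$$

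Let $\mathcal B$ be an isonormal Gaussian process on $L^2(I,\gamma)$, and let $\xi_j$ be standard Gaussians, all independent of each other and of $G$. Put $G_j'=\sqrt{Cn}\,\mathcal B(\Pi f_j)+n^{(1-\eta)/2}\xi_j$, with $C$ and $\Pi$ from Lemma \ref{var}. Since $\Pi$ has bounded rank and $\|f_j\|_2\le1$, we have $\Poo(|G'|_\infty\le\zeta\eps\sqrt n)\ge c\eps^C$. Applying Lemma \ref{var} and (F4) to $G+G'$, we obtain
$$c\eps^Cq\le\Poo\big(\max_j|\mathcal B(f_j)|\le(1+4\zeta)\eps\big).$$
The process $\mathcal B(1_{[x_0,x]})$, $x\in I$, is a Brownian motion run for total time $\gamma(I)$. Each $f_j$ is within $Cm^{-1/2}$ in $L^2$ of the indicator ending at the $j$th grid point. Hence the supremum of the absolute value of this motion exceeds $\max_j|\mathcal B(f_j)|+\zeta\eps$ with probability at most $Cme^{-c\eps^2m}$, which is negligible. By (F5), up to a negligible term,
$$q\le C\eps^{-C}\exp\Big(-\frac{(1-2\zeta)\pi^2}{16(1+5\zeta)^2\eps^2}\Big).$$
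As $\zeta$ can be taken arbitrarily small, the lemma follows.
\end{proof}

\subsection{Correlation matrices of large norm}

\begin{lemma}\label{strong}
Let $\lambda=\|\Sigma\|/n$ and $\Lambda=\lambda^{-1}\log n$. There is an absolute constant $C$ such that $\Poo(D_n\le\delta)\le\Lambda^C\delta^{5/4}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
We may assume that $\delta\ge1/(2n)$ and that $\delta$ is smaller than a large fixed power of $1/\Lambda$. By \eqref{mom}, it suffices to bound the probability of
$$\mathcal E=\big\{|\Pn(H_2)|\le L\delta,\ |\Pn(H_4)|\le L\delta\big\}.$$

\emph{Step 1: the large eigenvalues.} The matrix $\frac1n\sum_iv_iv_i^T$ has trace $1$ and eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. Put $\vartheta=\Lambda^{-C_0}$, with $C_0$ large and chosen below. Let $E$ now be the span of the eigenvectors with $\lambda_j\ge\vartheta$, so that $\dim E\le1/\vartheta$. Write $g=x+y$ and $v_i=u_i+w_i$ according to $E\oplus E^\perp$, and use the eigenbasis on $E$. Then
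$$\Pn(H_2)=Q(x)-s+e(y),\qquad Q(x)=\sum_{j\le\dim E}\lambda_jx_j^2,\qquad s=\Eoo Q\in[\lambda,1],$$
where $\|e\|_2\le\sqrt{2\vartheta}$. Next, $\Pn(H_4)=B(x)+\sum_{j=0}^3R_j(x,y)$, where
$$B(x)=\Eoo[\Pn(H_4)\mid x]=\frac1n\sum_i\big(\ip{u_i}{x}^4-6|u_i|^2\ip{u_i}{x}^2+3|u_i|^4\big),$$
and $R_j$ is $\frac1{n\,j!}\sum_i\ip{u_i}{x}^jH_4^{(j)}(\ip{w_i}{y})$ minus its conditional mean given $x$. Since $\|\sum_iw_iw_i^T\|_{\rm op}\le n\vartheta$, the Gaussian Poincar\'e inequality in $y$ gives $\|R_j\|_2\le C\sqrt\vartheta$.

Let $B_4,B_2,B_0$ be the homogeneous parts of $B$. The homogeneous quartic
$$K=B_4+B_2Q/s+B_0Q^2/s^2$$
agrees with $B$ on the ellipsoid $\{Q=s\}$.

\emph{Step 2: the norm $\kappa=\|K\|_2$ is at least $\lambda^4/8$.} We can write
$$K=B-\Big(\sum_j\lambda_jH_2(x_j)\Big)\Big(t_0+\sum_jt_jH_2(x_j)+\sum_{j<k}t_{jk}x_jx_k\Big).$$
The polynomial $B$ belongs to the fourth chaos. In its expansion in products of monic Hermite polynomials, $H_4(x_1)$ has coefficient $\frac1n\sum_iu_{i1}^4\ge\lambda^2$, and $H_2(x_1)H_2(x_j)$ has a nonnegative coefficient. Every coefficient of $K$ is at most $\kappa$ in absolute value. Since $H_2^2=H_4+4H_2+2$, we deduce
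$$\sum_j\lambda_jt_j\le\kappa,\qquad\lambda_j|4t_j+t_0|\le\kappa,\qquad\lambda t_1\ge\lambda^2-\kappa,\qquad\lambda t_j+\lambda_jt_1\ge-\kappa\quad(j\ge2).$$
We may suppose $\kappa\le\lambda^2/2$, so that $t_1\ge\lambda/2$. If $\lambda_j\ge\lambda^2/2$, the second inequality gives $t_j\ge t_1-\kappa/\lambda^2$. Otherwise the fourth gives $t_j\ge-\lambda t_1/2-\kappa/\lambda$. In both cases $t_j\ge-\lambda t_1/2-\kappa/\lambda^2$. The first inequality now yields $\kappa\ge\lambda t_1/2-\kappa/\lambda^2$, and hence $\kappa\ge\lambda^4/8$.

\emph{Step 3: restriction to a random plane.} Let $x'$ be an independent copy of $x$. Put $x_\phi=x\cos\phi+x'\sin\phi$, $q(\phi)=Q(x_\phi)$ and $k(\phi)=K(x_\phi)$. Let $\Omega$ be the event that $\|k\|_\infty\ge\lambda^4/16$ and that, for all $\phi$ and $j$,
$$q(\phi),\ |B_j(x_\phi)|\le\log^5n,\qquad|e(y)|,\ |R_j(x_\phi,y)|\le\sqrt\vartheta\log^5n.$$
The displayed functions are trigonometric polynomials of degree at most $4$, so by (F2) these bounds fail with negligible probability. By Step 2, (F2) and the Paley--Zygmund inequality, $|K(x')|\ge\lambda^4/16$ with probability at least $c$, independently of $(x,y)$.

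For $\varrho\in[1,1+\vartheta]$, the density of $\varrho x$ is at least $\varrho^{-\dim E}\ge1/3$ times that of $x$. The event $\Omega$ is invariant under rotations of the pair $(x,x')$. Therefore, for all such $\varrho$ and all $\phi$,
$$c\,\Poo(\mathcal E)-n^{-2}\le\Poo\big(\Omega\cap\{\varrho x_\phi+y\in\mathcal E\}\big).$$
By Fubini's theorem it remains to prove that, on $\Omega$, the set of $(\varrho,\phi)\in[1,1+\vartheta]\times[0,2\pi]$ with $\varrho x_\phi+y\in\mathcal E$ has area at most $\Lambda^C\delta^{5/4}$.

Put $a=s-e(y)\ge\lambda/2$. On this set $|\varrho^2q(\phi)-a|\le L\delta$. So $q(\phi)\ge a/2$, and $\varrho$ is within $\Lambda^C\delta$ of $(a/q(\phi))^{1/2}$. Substituting this value in the second condition of $\mathcal E$ gives $|\psi(\phi)|\le\Lambda^C\delta$, where
$$\psi=B_4(x_\phi)+B_2(x_\phi)\frac qa+B_0\frac{q^2}{a^2}+\sum_{j=0}^3R_j(x_\phi,y)\Big(\frac qa\Big)^{2-j/2}.$$
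The set $\{q\ge a/2\}$ consists of at most two arcs. There, the derivatives of $\psi-k$ of orders $0,\dots,5$ are bounded by $\sqrt\vartheta\Lambda^{C_1}$, where $C_1$ does not depend on $C_0$. Choose $C_0\ge2C_1+10$, so that this bound is $o(\|k\|_\infty)$.

The function $k$ lies in the span of $1,e^{\pm2i\phi},e^{\pm4i\phi}$. This is the solution space of a fifth order differential equation with constant coefficients. So, for every $\phi$,
$$\max_{0\le j\le4}|k^{(j)}(\phi)|\ge c\|k\|_\infty,\qquad\max_{0\le j\le5}|k^{(j)}(\phi)|\le C\|k\|_\infty.$$
The same bounds hold for the derivatives of $\psi$ on the arcs. Thus the arcs split into at most $C$ intervals, on each of which $|\psi^{(j)}|\ge c\lambda^4$ for some $j\le4$. If $j=0$, the interval contains no point with $|\psi|\le\Lambda^C\delta$. Otherwise we use the sublevel set estimate \cite{ccw}: if $|\psi^{(j)}|\ge u$ on an interval, then the part of the interval where $|\psi|\le t$ has measure at most $C_j(t/u)^{1/j}$. Hence $\phi$ is confined to a set of measure at most $\Lambda^C\delta^{1/4}$. For each such $\phi$, the variable $\varrho$ is confined to an interval of length at most $\Lambda^C\delta$.
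\end{proof}

\subsection{Arbitrary correlation matrices}
\noindent The two estimates together cover every Gaussian sample.

\begin{theorem}\label{upper}
For every $\zeta\in(0,1)$ there is a constant $C$ such that, for all $n$, all correlation matrices $\Sigma$ and all $0<\eps\le1$,
$$\Poo(\sqrt n\,D_n\le\eps)\le C\exp\Big(-(1-\zeta)\frac{\pi^2}{16\eps^2}\Big)+Cn^{-5/8+\zeta}.$$
\end{theorem}

\begin{proof}
Let $C_*\ge1$ be the constant of Lemma \ref{strong}, and put $\theta=\zeta/(6C_*)$. If $\|\Sigma\|\le n^{1-3\theta}$, apply Lemma \ref{weak} with $A=1$. Otherwise apply Lemma \ref{strong} with $\delta=n^{-1/2}$. Bounded values of $n$ are absorbed in $C$.
\end{proof}

\begin{corol}\label{cor}
There is an absolute constant $c>0$ such that $\Eoo D_n\ge cn^{-1/2}$ for every Gaussian sample. Every Gaussian sequence $X_1,X_2,\dots$ with standard marginals satisfies
$$\liminf_{n\to\infty}\sqrt{n\log n}\,D_n\ge\frac\pi{\sqrt8}\qquad\text{almost surely.}$$
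\end{corol}

\begin{proof}
For the first claim, use Theorem \ref{upper} with a small fixed $\eps$ when $n$ is large, and $D_n\ge1/(2n)$ otherwise.

For the second, let $0<t<\pi/\sqrt8$. Theorem \ref{upper} gives $\Poo(\sqrt{n\log n}\,D_n\le t)\le Cn^{-u}$ for some $u>1/2$. Choose $v\in(1,2)$ with $uv>1$, and put $n_k=\lfloor k^v\rfloor$. By the Borel--Cantelli lemma, almost surely $n_kD_{n_k}>t\sqrt{n_k/\log n_k}$ for all large $k$. To pass to all $n$, note that $|nD_n-n_kD_{n_k}|\le|n-n_k|$ and $n_{k+1}-n_k=o(\sqrt{n_k/\log n_k})$.
\end{proof}

\section{Sharpness of the Lower Tail Estimate}
\noindent We now construct a sample with two common factors for which the exponent $5/4$ in Lemma \ref{strong} is attained. Given the factors, the mean empirical distribution will be Gaussian to third order along a curve, up to a very small error. Only a vanishing fraction of the variables will carry independent noise.

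Fix $a\in(0,1)$ and put
$$\alpha=(\log n)^{-a},\qquad h=5\sqrt\alpha,\qquad\kappa=4h,\qquad\mu=\frac{1+h}{1-3\alpha},\qquad\beta=\Big(\frac{\alpha(1-\alpha)}{1+\mu}\Big)^{1/2}.$$
The quadratic form
$$N(x,t)=\alpha x^2+2\beta xt+(1-\alpha)t^2$$
has trace $1$ and determinant $\mu\beta^2\sim\alpha/2$. Let $\mathcal C$ be the ellipse $\{N=1\}$. Let $\mathcal L=\partial_x^2+\partial_t^2-x\partial_x-t\partial_t$ be the Ornstein--Uhlenbeck operator of the plane.

\begin{lemma}\label{ell}
There are a probability measure $\omega$ and a measure $\nu\ge h\omega$ on $\mathcal C$ such that
\begin{equation}\label{stein}
\int U\,d\nu=\int(\kappa+\mathcal L)U\,d\omega
\end{equation}
for every polynomial $U(x,t)$ of degree at most $3$ in $t$. For $(\varrho,s)$ in a fixed neighborhood of $(1,0)$, the images of $\omega$ and $\nu$ under $(x,t)\mapsto\varrho(x\cos s+t\sin s)$ have densities supported in $[-2\alpha^{-1/2},2\alpha^{-1/2}]$. These densities and their derivatives in $(\varrho,s)$ up to order $4$ are continuous and bounded by $\alpha^{-C}$.
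\end{lemma}

\begin{proof}
Put $z(x)=1-\alpha\mu x^2$ and $\bar t(x)=-\alpha x/\beta$. Let $q$ be the probability density proportional to $z_+^{(1-3\alpha)/(2\alpha)}$. Then
\begin{equation}\label{ode}
zq'=-(1+h)xq,\qquad(zq)'=-(1-\alpha)\mu xq.
\end{equation}
Over the support of $q$, the ellipse has the two branches
$$t_\pm(x)=\frac{-\beta x\pm\sqrt{1-\alpha-\mu\beta^2x^2}}{1-\alpha}.$$
There $\mu\beta^2x^2\le1/2$, so $1\le t_+-t_-\le3$. Since $1-N(x,\bar t)=z$, we have
$$(t_+-\bar t)(\bar t-t_-)=\frac z{1-\alpha},$$
and both factors are at least $z/3$. Define $\omega$ by giving $x$ the density $q$ and choosing $t\in\{t_-,t_+\}$ with conditional mean $\bar t$. The conditional variance of $t$ is then $z/(1-\alpha)$.

Divide $U$ by $N-1$ as a polynomial in $t$:
$$U=U_0(x)+tU_1(x)+(N-1)V,\qquad V=V_0(x)+tV_1(x).$$
Since $N$ has trace $1$, we have $\mathcal L(N-1)=-2(N-1)$. Hence $\mathcal L((N-1)V)=2\nabla N\cdot\nabla V$ on $\mathcal C$. Now $\partial_xN=2\beta(t-\bar t)$, and $\partial_tN$ has conditional mean $-2\mu\beta x$. By \eqref{ode},
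$$\int\nabla N\cdot\nabla V\,d\omega=2\beta\int\Big(\frac{zV_1'}{1-\alpha}-\mu xV_1\Big)q\,dx=0.$$
Put $\rho=3hq+q''+(xq)'$. Integration by parts in the remaining terms gives
$$\int(3h+\mathcal L)U\,d\omega=\int\Big(U_0\rho+U_1\Big(\bar t\rho-\frac{2\alpha}\beta q'\Big)\Big)dx=\int U\,d\nu_0,$$
where $\nu_0$ is the signed measure whose densities in $x$ on the upper and lower branches are
$$\frac{(\bar t-t_-)\rho-2\alpha q'/\beta}{t_+-t_-}\qquad\text{and}\qquad\frac{(t_+-\bar t)\rho+2\alpha q'/\beta}{t_+-t_-}.$$

These are nonnegative if $z\rho\ge6\alpha|q'|/\beta$. Where $z>0$, we have $z\le1$ and $z\le z^2+\alpha\mu x^2$. So \eqref{ode} gives, for small $\alpha$,
\begin{align*}
z^2\rho/q&=(1+3h)z^2-(1+h)z(1+x^2)+(1+h)(1+h-2\alpha\mu)x^2\\
&\ge2hz^2+(h-3\alpha\mu)x^2\ \ge\ 2h+\tfrac12hx^2\ \ge\ 10\sqrt\alpha\,|x|.
\end{align*}
On the other hand, $6\alpha z|q'|/(\beta q)=(6\sqrt2+o(1))\sqrt\alpha\,|x|$, and $6\sqrt2<10$. Thus $\nu_0\ge0$, and $\nu=\nu_0+h\omega$ satisfies \eqref{stein}.

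Finally, the exponent of $z_+$ in $q$ tends to infinity. So the densities on the two branches are $C^5$, with derivatives bounded by $\alpha^{-C}$. Near their support, the functions $t_\pm$ and their first six derivatives are bounded by $C$. The last assertions follow by the changes of variable $x\mapsto\varrho(x\cos s+t_\pm(x)\sin s)$.
\end{proof}

Let $\xi=(\xi_1,\xi_2)$ be a centered Gaussian vector with $\Var(x\xi_1+t\xi_2)=N(x,t)$. For a point $(r,x,t)\in[0,1]\times\mathcal C$ and an independent standard Gaussian $Z$, the variable
\begin{equation}\label{factor}
X=r(x\xi_1+t\xi_2)+\sqrt{1-r^2}\,Z
\end{equation}
is standard Gaussian.

\begin{lemma}\label{mix}
There is a probability measure $\mathfrak m$ on $[0,1]\times\mathcal C$ whose restriction to $\{r=1\}$ is $(1-w)\omega$, where $w\asymp\sqrt\alpha\log\log n$, with the following property. Draw $(r,x,t)$ from $\mathfrak m$, independently of $\xi$ and $Z$, and let $\Psi_\xi$ be the conditional distribution function of \eqref{factor} given $\xi$. For $\xi=\varrho(\cos s,\sin s)$ in a fixed neighborhood of $(1,0)$,
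$$\|\Psi_\xi-\Phi\|_\infty\le L(|\varrho-1|+s^4)+n^{-2}.$$
\end{lemma}

\begin{proof}
Put $K=\lceil10\log n\rceil$ and $r_0=K^{-6}$. Let $P$ be a polynomial of degree at most $K$ with $\max_{[0,1/2]}|P|=1$. Markov's inequality for polynomials gives $|P'|\le4K^2$ on $[0,1/2]$. Hence $\int_{r_0}^{1/2}|P|\ge cK^{-2}$ and $|P(r_0)-P(0)|\le4K^{-4}$. By the Hahn--Banach theorem, there is a function $\psi$ on $[r_0,1/2]$ with $|\psi|\le CK^{-2}$ such that
$$\int P\psi\,dr=P(r_0)-P(0)\qquad\text{whenever }\deg P\le K.$$
With $\delta_1$ the point mass at $1$, define
$$\mathfrak m=r_0^\kappa\,\delta_1\otimes\omega+r_0^\kappa r^{-\kappa-1}1_{[r_0,1]}(r)\,dr\otimes\nu-\psi(r)\,dr\otimes\omega.$$
Then $w=1-r_0^\kappa\sim6\kappa\log K$, which tends to $0$. The measure $\mathfrak m$ is nonnegative, because $\nu\ge h\omega$ and $K^{-2}=o(h)$.

For $0\le j\le3$, put $U_{kj}=\partial_s^j|_{s=0}\,h_k(x\cos s+t\sin s)$. This polynomial has degree at most $3$ in $t$, and $\mathcal LU_{kj}=-kU_{kj}$. By \eqref{stein},
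$$\int r^kU_{kj}\,d\mathfrak m=e_k\int U_{kj}\,d\omega,$$
where
$$e_k=r_0^\kappa+r_0^\kappa(\kappa-k)\int_{r_0}^1r^{k-\kappa-1}dr-\int r^k\psi\,dr=r_0^k-\int r^k\psi\,dr.$$
Thus $e_0=1$, so $\mathfrak m$ is a probability measure. Moreover, $e_k=0$ for $1\le k\le K$, and $|e_k|\le2^{1-k}$ for all $k$.

Fix $y\in\R$ and put $f=1_{(-\infty,y]}$. Then
$$\Psi_\xi(y)=\int T_rf\big(\varrho(x\cos s+t\sin s)\big)\,d\mathfrak m.$$
By Lemma \ref{ell}, we may differentiate through the image densities of $\omega$ and $\nu$. So the derivatives of $\Psi_\xi(y)$ in $(\varrho,s)$ up to order $4$ are bounded by $L$, uniformly in $y$. The derivatives of the image densities, divided by the Gaussian density, have norm at most $e^{C/\alpha}$ in $L^2(\gamma)$. Expanding $f$ in Hermite polynomials and using (F1), we get, for $j\le3$,
$$\partial_s^j\Psi_\xi(y)\Big|_{(\varrho,s)=(1,0)}=\sum_kc_k(f)e_k\int U_{kj}\,d\omega=\Phi(y)1_{j=0}+O(2^{-K}e^{C/\alpha}).$$
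The error is $o(n^{-2})$, because $1/\alpha=o(\log n)$. Taylor's formula completes the proof.
\end{proof}

\begin{theorem}\label{sharp}
Suppose that $\eps_n\to0$ and $\eps_n\ge(\log n)^{-b}$ for a fixed $b<3/4$. Then \eqref{main} holds, where the supremum is over all $n\times n$ correlation matrices.
\end{theorem}

\begin{proof}
Write $\eps=\eps_n$. By Theorem \ref{upper}, it suffices to give an example for each branch of the minimum.

\emph{Antithetic pairs.} Let $k=\lfloor n/2\rfloor$. Take $\pm Y_1,\dots,\pm Y_k$ with independent standard Gaussians $Y_i$, and one further independent variable if $n$ is odd. Then $nD_n\le kD_k'+1$, where $D_k'$ is the Kolmogorov distance of the sample $|Y_1|,\dots,|Y_k|$ from its law. By (F5),
$$\Poo(\sqrt n\,D_n\le\eps)\ge\exp\Big(-(1+o(1))\frac{\pi^2}{16\eps^2}\Big).$$

\emph{Two factors.} Choose $a\in(0,1)$ with $a>4b-2$. Then $w/\eps^2=o(\log n)$. Put $k=\lceil wn\rceil$. Choose $n-k$ points with $r=1$ at equally spaced quantiles of $\omega$ along $\mathcal C$. Draw $k$ further points independently from $\mathfrak m(\,\cdot\mid r<1)$. Define $X_1,\dots,X_n$ from these points by \eqref{factor}, with a common $\xi$ and independent $Z_i$. For every realization of the points, this is a Gaussian sample.

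A half-plane meets $\mathcal C$ in an arc. The number of points of the first group in an arc differs from $n-k$ times its $\omega$-measure by at most $2$. Given $\xi$ alone, the variables of the second group are i.i.d.\ with a continuous law. Let $D_k'$ be their Kolmogorov distance from that law. Its conditional distribution does not depend on $\xi$, and
$$nD_n\le n\|\Psi_\xi-\Phi\|_\infty+3+kD_k'.$$

Put $\delta=\eps/\sqrt n$. By Lemma \ref{mix}, we have $\|\Psi_\xi-\Phi\|_\infty\le\delta/4$ whenever $|\varrho-1|$ and $s^4$ are at most $\delta(\log n)^{-C}$. The density of $\xi$ near $(1,0)$ is at least $e^{-C/\alpha}=n^{-o(1)}$. So this event has probability at least $\delta^{5/4}n^{-o(1)}$. By (F5) and $k/(n\eps^2)=o(\log n)$, the event $kD_k'\le n\delta/2$ has conditional probability $n^{-o(1)}$. Hence
$$\Poo(\sqrt n\,D_n\le\eps)\ge n^{-5/8-o(1)}$$
on average over the random points, and therefore for some realization of them.
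\end{proof}

We have not determined the optimal exponent for $\eps_n$ below the range of Theorem \ref{sharp}. Nor do we claim that the factor $\sqrt{\log n}$ in Corollary \ref{cor} is optimal.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{herm}]
Write $\tau_k=\tau_\infty+\sum_{N\ge k}(\tau_N-\tau_{N+1})$. The constant $\tau_\infty$ contributes nothing, because
$$\sum_k(-1)^kc_k(f)^2=\int f(x)f(-x)\,d\gamma(x)=0$$
when $f$ is supported in $I$. So it suffices to bound the forms $\sum_{k\le N}(-1)^kc_k(f)^2$ uniformly in $N$. By the Christoffel--Darboux formula, their kernels are
$$\sum_{k\le N}h_k(x)h_k(-y)=\sqrt{N+1}\,\frac{h_{N+1}(x)h_N(-y)-h_N(x)h_{N+1}(-y)}{x+y}.$$
On a fixed compact set, $|h_N|\le C(N+1)^{-1/4}$; see \cite[Section 8.22]{sze}. Since $x+y$ is bounded away from $0$ on $I\times I$, the kernels are uniformly bounded there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coup}]
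Let $g=B_1$ for a Brownian motion $B$. Then $F=\int_0^1\sigma_t\,dB_t$, where the $j$th row of $\sigma_t$ is $\Eoo[\nabla F_j(B_1)\mid B_t]$. Put $S_t=\sigma_t\sigma_t^T$. On an extension of the probability space, there is an $m$-dimensional Brownian motion $\widetilde B$ with $F=\int_0^1S_t^{1/2}d\widetilde B_t$. The vector $G=\int_0^1(\Eoo S_t)^{1/2}d\widetilde B_t$ is Gaussian and has the covariance of $F$.

By the inequalities of Jensen and H\"older, the gradient in $B_t$ of each entry of $S_t$ has $L^p$ norm at most $2ab$. By (F3), each entry of $S_t-\Eoo S_t$ therefore has $L^p$ norm at most $C\sqrt p\,ab$. The Powers--St{\o}rmer inequality \cite{ps} states that $\|S^{1/2}-S'^{1/2}\|_{\rm HS}^2\le\tr|S-S'|$ for positive semidefinite matrices, and the right side is at most $\sum_{j,k}|S_{jk}-S'_{jk}|$. The Burkholder--Davis--Gundy inequality now gives
$$\big\|\,|F-G|\,\big\|_p\le C\sqrt p\,\big(m^2\sqrt p\,ab\big)^{1/2}\le Cmp\sqrt{ab}.\qedhere$$
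\end{proof}

\end{document}
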